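# A Tight Two-sided Cheeger-type Inequality for Signed Weighted Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Laplacian of a graph with negative weights need not be positive semidefinite, and whether it is decides the success of semidefinite programming for community detection. In this paper, we prove a two-sided Cheeger-type inequality for this property on arbitrary signed weighted graphs. The test functions are the electrical voltages between two sets of nodes, computed from the positive edges alone. They determine how much negative weight a graph on $n$ nodes tolerates up to a factor $O((\log\log n)^2)$, and a witness pair of sets can be found in polynomial time. We show that this factor is optimal. We also determine what effective conductances reveal about a Laplacian: edges that raise every set-to-set conductance by a factor of at most $1+\varepsilon$, for a fixed $\varepsilon\le 1$, raise the Laplacian by a factor $(\log n)^{\Theta(\sqrt\varepsilon)}$ in the worst case. As an application, we give conditions for both success and failure of federated myopic community detection when some of the evidence is misleading.

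## 1 Introduction

Evidence about a network can point in the wrong direction. In the federated myopic model of Ke and Honorio (2021), clients report censored views of a network, and a server adds the reports and solves a semidefinite program (SDP). Give each pair of nodes a positive weight if the reports agree with the true communities, and a negative weight otherwise. The true communities are optimal for the SDP exactly when the Laplacian of this signed graph is positive semidefinite.

Ke and Honorio ask which topologies keep this property in the presence of negative edges. They prove a Cheeger-type inequality for signed graphs, and point out that it works in one direction only. Indeed, their Cheeger-type constant is positive only if the *total* negative weight is less than half of the minimum positive degree.

The question goes well beyond community detection. A signed Laplacian is a difference of two ordinary Laplacians, so we are asking when one graph spectrally dominates another. This relation underlies the comparison of Markov chains, spectral sparsification and preconditioning. Comparing cuts does not decide it, and can be wrong by a factor $n-1$ with a single negative edge. We study two questions:

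- Is there a quantity defined by sets of nodes that decides positive semidefiniteness in both directions, on every signed graph?
- How large is the loss in such a criterion?

Our answer replaces a cut by a pair of disjoint sets $A,B$. It replaces the indicator of the cut by the probability that a random walk on the positive edges reaches $A$ before $B$. The worst-case loss is then of order exactly $(\log\log n)^2$.

**Related Works.** Koutis, Miller and Peng (2014) compare two Laplacians through cuts, with a loss inversely proportional to the edge expansion of the positive graph. This loss can be of order $n$. Trevisan (2013) shows that, under the Unique Games Conjecture, sparsest cut with general demands has no Cheeger-type approximation algorithm. Routing negative edges through positive ones gives sufficient conditions (Diaconis and Saloff-Coste, 1993; Jarret, 2018).

Replacing cuts by conductances is an idea of Maz'ya (2011). On graphs, Schild (2019) and Miller, Walkington and Wang (2019) use it to characterize the spectral gap within a constant factor. In our terms, they treat a negative part that is a complete graph with product weights. Maz'ya (2009) gives capacitary criteria for difference seminorms in Euclidean domains. For an arbitrary negative part, the level set method behind these results loses a factor $\log n$, as we record in Theorem 2(a) and Section 6.

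Exact algebraic criteria are also known. Zelazo and Bürger (2014) settle the case of one negative edge by its effective resistance, and Chen et al. (2020) give a matrix condition for several. Song, Hill and Liu (2019) characterize definiteness by the signs of set-to-set conductances of the *signed* network. Those conductances are Schur complements of the possibly indefinite matrix under study. Our criteria only involve electrical problems with nonnegative weights. To our knowledge, no criterion of this kind with a sublogarithmic loss was known for general signed graphs. The signed Cheeger inequalities of Atay and Liu (2014) concern a different Laplacian, which is always positive semidefinite.

**Summary of Our Contribution.**

- We prove a two-sided Cheeger-type inequality for all signed weighted graphs, with loss $O((\log\log n)^2)$ and a polynomial-time rounding algorithm. The loss is constant if there are boundedly many negative edges, or if the positive graph is an expander.
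- We give a second criterion that uses only the values of effective conductances.
- We give conditions for success and for failure of the federated SDP.
- We prove that the losses in both criteria are optimal. In particular, the constant-factor theorems for the spectral gap do not extend to signed graphs.

## 2 Problem Formulation

In this section, we define the Cheeger-type constants and recall the federated model. We use $c,C$ for positive absolute constants that may change from line to line. For a function $f$ on the nodes and a pair $e=\{i,j\}$, we call $|\nabla_e f|:=|f_i-f_j|$ the *length* of $e$ under $f$. We write $\operatorname{osc}f:=\max f-\min f$.

### 2.1 Signed Weighted Graphs and Voltages

A signed weighted graph $G$ on $V=[n]$ assigns weights $w_e^+,w_e^-\ge0$ to each pair $e$. Its Laplacian $L$ is given by
$$f^\top Lf=\mathcal E(f)-\mathcal N(f),\qquad \mathcal E(f):=\sum_e w_e^+|\nabla_ef|^2,\qquad \mathcal N(f):=\sum_e w_e^-|\nabla_ef|^2 .$$
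We use $\Delta$ for the Laplacian of the positive part, so that $\mathcal E(f)=f^\top\Delta f$. We assume that the positive part is connected. We use $\lambda_{\mathbf 1^\perp}(L)$ for the smallest eigenvalue of $L$ on the vectors orthogonal to $\mathbf 1$.

**Definition 1 (Spectral Load).** The spectral load of $G$ is $\rho_G:=\max_f\mathcal N(f)/\mathcal E(f)$, over nonconstant $f$.

Thus $L\succeq0$ if and only if $\rho_G\le1$. More generally, $1/\rho_G$ is the largest factor by which the negative weights can be multiplied while keeping $L\succeq 0$.

**Definition 2 (Voltage and Conductance).** For disjoint nonempty $A,B\subset V$, the voltage $h_{A,B}$ is the minimizer of $\mathcal E$ among functions equal to $1$ on $A$ and $0$ on $B$. The conductance is $\mathcal C(A,B):=\mathcal E(h_{A,B})$. We use $\mathcal C_{|G|}(A,B)$ for the conductance under the weights $w^++w^-$.

**Definition 3 (Cheeger-type Constants).** Let $w^-(A,B)$ be the negative weight between $A$ and $B$. Define
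$$\kappa_G:=\max_{A,B}\frac{\mathcal N(h_{A,B})}{\mathcal C(A,B)},\qquad \varepsilon_G:=\max_{A,B}\frac{\mathcal C_{|G|}(A,B)}{\mathcal C(A,B)}-1,\qquad \omega_G:=\max_{A,B}\frac{w^-(A,B)}{\mathcal C(A,B)} .$$

The variational definition of conductance gives
$$\mathcal C(A,B)+w^-(A,B)\le\mathcal C_{|G|}(A,B)\le\mathcal C(A,B)+\mathcal N(h_{A,B}).$$
Therefore
$$\omega_G\le\varepsilon_G\le\kappa_G\le\rho_G. \tag{1}$$

### 2.2 Federated Model and Server Algorithm

The following model is due to Ke and Honorio (2021). The nodes have labels $y^*\in\{\pm1\}^n$, and client $k$ has a field of view $\Omega^{(k)}$, which is a set of pairs. The client sees an edge on each such pair with probability $p^{(k)}$ if the labels agree, and $q^{(k)}<p^{(k)}$ otherwise. It flips each observation with probability $r^{(k)}<1/2$ before reporting it. All these choices are independent.

The server counts a reported edge as $+1$ and a reported non-edge as $-1$, and adds the reports into a symmetric matrix $W$. It then solves
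$$\max_Y\ \langle W,Y\rangle\quad\text{subject to}\quad Y_{ii}=1,\quad Y\succeq0. \tag{2}$$
Exact recovery means that $Y^*=y^*y^{*\top}$ is the unique solution. The *signed consensus graph* $\bar G$ has as weights the positive and negative parts of $\mathbb E[W_{ij}]y_i^*y_j^*$.

### 2.3 Discussion

Connectivity of the positive part is no restriction. If a negative edge joins two positive components, the indicator of one of them shows that $L\not\succeq0$. Otherwise the components can be treated separately.

We allow a pair to carry both a positive and a negative weight, so our results compare any two Laplacians. We make no assumption on the degrees or on the range of the weights.

## 3 Two-sided Signed Weighted Cheeger-type Inequality

In this section, we reverse the inequalities in (1). Let $n_-$ be the number of nodes incident to negative edges. Let $\gamma$ be the second smallest eigenvalue of the normalized Laplacian of the positive part. The loss depends only on
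$$\mu:=\max\{16,\ \min\{n_-,1/\gamma\}\}\le\max\{16,n\}.$$

**Theorem 1 (Two-sided Cheeger-type Inequality).** *There is an absolute constant $C_0$ such that every signed weighted graph satisfies*
$$\kappa_G\ \le\ \rho_G\ \le\ \Gamma_\mu\,\kappa_G,\qquad\text{where }\ \Gamma_\mu:=C_0(\log\log\mu)^2 .$$
*For rational weights, sets $A,B$ with $\mathcal N(h_{A,B})/\mathcal C(A,B)\ge\rho_G/\Gamma_\mu$ can be found in polynomial time.*

In particular, $L$ has a negative eigenvalue if $\kappa_G>1$. If $\kappa_G<1/\Gamma_\mu$, then
$$\lambda_{\mathbf 1^\perp}(L)\ge(1-\Gamma_\mu\kappa_G)\,\lambda_2(\Delta)>0 .$$

The next theorem uses conductances without reference to the voltages that attain them.

**Theorem 2 (Conductance Criteria).** *Every signed weighted graph satisfies the following.*

*(a) $\rho_G\le C\,\omega_G\log\mu$.*

*(b) If $\varepsilon_G\le\varepsilon\le1$, then $\rho_G\le C\varepsilon\,(\log\log\mu)^2\,(\log\mu)^{C\sqrt\varepsilon}$.*

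Part (b) gives a simple test. Change every negative edge into a positive one, and compare with the graph in which the negative edges are deleted. If $L\succeq0$, no set-to-set conductance more than doubles. If none grows by more than a factor $1+c/(\log\log\mu)^2$, then $L\succeq0$.

## 4 Federated Myopic Exact Recovery with Misleading Evidence

In this section, we apply Theorem 1 to the program (2). Assume that $n\ge16$ and that the positive part of $\bar G$ is connected. Voltages, conductances and the effective resistance $R_e$ of a pair $e$ all refer to this positive part. We measure the noise by
$$R:=\max_{e\in\bigcup_k\Omega^{(k)}}R_e,\qquad \nu:=\max_{A,B}\frac{\sum_e\operatorname{Var}(W_e)\,R_e\,|\nabla_eh_{A,B}|^2}{\mathcal C(A,B)} .$$
Replacing each client by $t$ independent copies divides $R$ and $\nu$ by $t$, and leaves $\kappa_{\bar G}$ unchanged.

**Theorem 3 (Success and Failure of the Server).** *Suppose that $\Gamma_n\nu+R\le1/(16\log n)$.*

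*(a) If $\kappa_{\bar G}\le1/(2\Gamma_n)$, then (2) achieves exact recovery with probability at least $1-1/n$.*

*(b) If $\kappa_{\bar G}\ge2$, then with probability at least $1-\nu$ the matrix $Y^*$ is not a solution of (2).*

## 5 Impossibility of a Smaller Loss

In this section, we show that the iterated logarithm and the exponent $\sqrt\varepsilon$ are both necessary.

**Theorem 4 (Optimality).** *There is $c>0$ such that the following hold for all sufficiently large $n$.*

*(a) Some signed weighted graph on at most $n$ nodes has $\kappa_G\le1$ and $\rho_G\ge c(\log\log n)^2$.*

*(b) For every $\varepsilon\in(0,1]$, some signed weighted graph on at most $n$ nodes has*
$$\varepsilon_G\le\varepsilon\qquad\text{and}\qquad\rho_G\ge c\,\varepsilon\,(\log\log n)^2\,(\log n)^{c\sqrt\varepsilon}.$$

Taking $\varepsilon=1/\log\log n$ gives a consequence for ordinary graphs. Two positively weighted graphs can have all their set-to-set conductances equal within a factor $1+o(1)$, while their Laplacian quadratic forms differ by an unbounded factor.

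The factor $\Gamma_n$ in the hypothesis of Theorem 3(a) is also necessary. Rescale the negative weights in Theorem 4(a) so that $\rho_G=2$, which gives $\kappa_G=O(1/\Gamma_n)$. A small multiple of $G$ is a signed consensus graph, with one client for each edge and suitable $p^{(k)},q^{(k)}$. Now replicate every client $t$ times. As $t\to\infty$, the noise condition holds, and by the law of large numbers (2) fails with probability tending to one.

## 6 Illustrative Examples

In this section, we compare the criteria on three graphs.

**Many Harmless Negative Edges.** Give weight $-1$ to a perfect matching of the complete graph, and weight $+1$ to all other pairs. Then $\rho_G=2/(n-2)$ and $\mu=16$, so Theorem 1 certifies $L\succeq0$ for large $n$. The constant of Ke and Honorio is negative here.

**One Negative Edge.** Take a unit path with a negative edge of weight $w$ between its ends. The largest ratio of negative to positive weight across a cut is $w$, whereas $\kappa_G=\rho_G=(n-1)w$. This is the worst case for cuts, by Cauchy–Schwarz over the at most $n-1$ level cuts of a function.

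**Negative Edges at All Scales.** Take a unit path with $w^-_{ij}=|i-j|^{-3}$ for $|i-j|\ge2$. This is the discrete form of a familiar borderline kernel for Sobolev spaces. We have $\mathcal C(A,B)=\sum1/(j-i)$, where the sum runs over consecutive nodes $i<j$ of $A\cup B$ that lie in different sets. Every edge between $A$ and $B$ spans such a gap, and the negative weight spanning one gap is at most $\sum_{t\ge j-i}t^{-2}\le2/(j-i)$. Hence $\omega_G\le2$. The voltage between the two ends gives $\kappa_G\ge\log n-O(1)$. So Theorem 2(a) is also optimal.

| Criterion | Worst-case loss on $n$ nodes |
|---|---|
| Negative against positive weight of a cut | $n-1$ |
| Negative weight against conductance ($\omega_G$) | $\Theta(\log n)$ |
| Negative against positive energy of a voltage ($\kappa_G$) | $\Theta((\log\log n)^2)$ |

## Appendix A. Overview

**Upper Bounds.** Level sets control the negative edges whose lengths lie in one dyadic scale, and only $O(\log\mu)$ scales interact. To improve on summing over these scales, we split $f=g+r$ by an obstacle problem, with $\mathcal E(g)+\mathcal E(r)\le\mathcal E(f)$. Long edges barely see $r$. On short edges, $g$ can be folded into mixtures of voltages, to which the hypothesis applies. So we can shrink the number of scales by a constant factor at an additive cost $O(\sqrt{\kappa_G})$ in the norm, and $O(\log\log\mu)$ steps suffice. The bisection follows the pattern of the Rademacher–Menshov theorem, and the splitting is an instance of Moreau's proximal decomposition.

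**Lower Bounds.** We work on a torus of dimension $d$. The extremal function oscillates at $d$ different scales at every point. A voltage cannot do so, because it is bounded and its Laplacian has small $\ell_1$ norm. This observation is in the spirit of Oru's lemma (see Brezis and Mironescu, 2001). The negative edges add up the scales coherently through a triangular matrix. The use of the triangular Hilbert matrix is inspired by the vector Carleson embedding example of Nazarov, Pisier, Treil and Volberg (2002). For conductances we use fractional summation and its prediction coefficients (compare Hosking, 1981).

Both parts use one identity. A voltage $h=h_{A,B}$ takes values in $[0,1]$. The vector $\Delta h$ is nonnegative on $A$, nonpositive on $B$ and zero elsewhere, and its entries sum to zero. Since $\mathcal E(h)=\sum_{v\in A}(\Delta h)_v$, we have
$$\|\Delta h\|_1=2\,\mathcal E(h). \tag{3}$$

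## Appendix B. Proof of Theorems 1 and 2

We may assume that there is a negative edge. For a vector $z$ indexed by negative edges, write $\|z\|_-^2=\sum_ew_e^-z_e^2$. We prove both theorems from the following hypothesis, with parameters $0\le a\le1$ and $b\ge0$.

**(H)** We have $\omega_G\le b^2$, and for every voltage $h$ there is $h':V\to[0,1]$ with $\mathcal E(h-h')\le a^2\mathcal E(h)$ and $\mathcal N(h')\le b^2\mathcal E(h)$.

Taking $h'=h$ shows that (H) holds with $(a,b)=(0,\sqrt{\kappa_G})$.

If $\varepsilon_G\le\varepsilon\le1$, then (H) also holds with $a=b=\sqrt\varepsilon$. To see this, let $h'$ be the voltage between the same two sets under the weights $w^++w^-$. The difference $h-h'$ vanishes on the support of $\Delta h$, so $\mathcal E(h')=\mathcal E(h)+\mathcal E(h-h')$. Hence $\mathcal E(h-h')+\mathcal N(h')\le\varepsilon\,\mathcal E(h)$.

We begin with the classical level set argument.

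**Lemma 1.** *For every $f$ and $\delta>0$, the edges with $|\nabla_ef|\ge2\delta$ have total negative weight at most $\omega_G\,\mathcal E(f)/\delta^2$.*

*Proof.* Each such edge joins $A_j=\{f\ge(j+1)\delta\}$ to $B_j=\{f\le j\delta\}$ for some integer $j$. Let $f^{(j)}$ be $f$ clipped to $[j\delta,(j+1)\delta]$. Whenever both sets are nonempty,
$$w^-(A_j,B_j)\le\omega_G\,\mathcal C(A_j,B_j)\le\omega_G\,\mathcal E(f^{(j)})/\delta^2.$$
Finally, $\sum_j|\nabla_ef^{(j)}|=|\nabla_ef|$ for every pair, so $\sum_j\mathcal E(f^{(j)})\le\mathcal E(f)$. ∎

The next lemma does for voltages what the coarea formula does for cuts.

**Lemma 2 (Coarea Formula for Voltages).** *Every function $g$ is a constant plus $\sum_{i}t_ih_i$, with at most $n+1$ voltages $h_i$ and coefficients $t_i\ge0$, such that*
$$\sum_it_i\le\operatorname{osc}g,\qquad\sum_it_i\,\mathcal E(h_i)=\tfrac12\|\Delta g\|_1 .$$

*Proof.* We may assume that $\min g=0$ and $\max g=1$. Choose signs $s_v\in\{\pm1\}$ with $s_v(\Delta g)_v\ge0$. Then $g$ lies in the polytope
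$$\mathcal P=\{x\in[0,1]^V:\ s_v(\Delta x)_v\ge0\text{ for all }v\},$$
on which $\|\Delta x\|_1$ is linear. By Carathéodory's theorem and (3), it suffices to show that each extreme point $x$ is a constant or a voltage.

Let $U=\{v:0<x_v<1\}$. We have $U\ne V$, since otherwise a small constant could be added to or subtracted from $x$. Suppose that $(\Delta x)_v\ne0$ for some $v\in U$. Let $y$ vanish outside $U$ and solve $\Delta y=\mathbf 1_{\{v\}}$ on $U$. Such a $y$ exists by connectivity.

The vector $\Delta y$ is supported on $v$ and on the nodes $u\notin U$ that have a positive edge to $U$. At each such $u$, the value $x_u$ is $0$ or $1$ and some neighbor has a different value, so $(\Delta x)_u\ne0$. Thus $x\pm ty\in\mathcal P$ for small $t$, a contradiction.

So $x$ is harmonic on $U$. It is the voltage between $\{x=1\}$ and $\{x=0\}$, or a constant if one of these sets is empty. ∎

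Write $J(g):=\frac12\operatorname{osc}(g)\|\Delta g\|_1$. In Lemma 2, put $p=\sum_it_i(h_i-h_i')$, with $h_i'$ from (H). The triangle inequality and Cauchy–Schwarz give
$$\mathcal N(g-p)\le b^2J(g),\qquad\mathcal E(p)\le a^2J(g),\qquad\|p\|_\infty\le\operatorname{osc}g. \tag{4}$$

**Lemma 3 (Splitting).** *Assume (H). For every $f$ and $\delta>0$, there are functions $g,r,p_1,p_2$ and a vector $z\ge0$ such that $f=g+r$, $\|r\|_\infty\le\delta$, $\|p_i\|_\infty\le14\delta$, and*
$$\mathcal E(g)+\mathcal E(r)\le\mathcal E(f),\qquad\mathcal E(p_1)+\mathcal E(p_2)\le7a^2\mathcal E(f),\qquad\|z\|_-^2\le11b^2\mathcal E(f).$$
*Moreover, every negative edge satisfies*
$$|\nabla_ef|\le\begin{cases}|\nabla_eg|+z_e&\text{if }|\nabla_ef|>2\delta,\\ |\nabla_er|+\max_i|\nabla_ep_i|+z_e&\text{if }|\nabla_ef|\le2\delta.\end{cases}$$

*Proof.* Let $g$ minimize $\mathcal E$ subject to $\|f-g\|_\infty\le\delta$, and let $r=f-g$. By optimality, $r_v=\delta$ where $(\Delta g)_v>0$, and $r_v=-\delta$ where $(\Delta g)_v<0$. Therefore
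$$\mathcal E(f)=\mathcal E(g)+\mathcal E(r)+2\delta\|\Delta g\|_1. \tag{5}$$

We now fold $g$. Let $\psi_1$ be a $32\delta$-periodic function whose derivative is $1$ on $[-6\delta,6\delta]$, is $-1$ on $[10\delta,22\delta]$, and interpolates linearly in between. Let $\psi_2(t)=\psi_1(t-8\delta)$. Each $\psi_i$ has oscillation $14\delta$. Its derivative is bounded by $1$ and is $1/(2\delta)$-Lipschitz. Put $g_i=\psi_i\circ g$. Taylor expansion at each node gives
$$\|\Delta g_i\|_1\le\|\Delta g\|_1+\mathcal E(g)/(2\delta).$$
By (5), $J(g_i)\le\frac72\mathcal E(f)$. Let $p_i$ be the function given by (4) for $g_i$. It satisfies the stated bounds.

Suppose that $|\nabla_ef|\le2\delta$. Then $|\nabla_eg|\le4\delta$. The open intervals on which $|\psi_1'|<1$ are at distance at least $4\delta$ from those on which $|\psi_2'|<1$. So $|\nabla_eg|=|\nabla_eg_i|$ for some $i$, and we may take $z_e=\max_i|\nabla_e(g_i-p_i)|$. By (4), these edges contribute at most $7b^2\mathcal E(f)$ to $\|z\|_-^2$.

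On the other edges take $z_e=2\delta\ge|\nabla_er|$. By Lemma 1, they contribute at most $4b^2\mathcal E(f)$. ∎

Let $[f]_{t,t'}$ be the vector with entries $|\nabla_ef|\cdot\mathbf 1\{t\le|\nabla_ef|\le t'\}$. For $M\ge2$, let $\Lambda(M)$ be the least constant such that
$$\|[f]_{t,Mt}\|_-\le\Lambda(M)\sqrt{\mathcal E(f)}\qquad\text{for all }f\text{ and all }t>0.$$
Applying Lemma 1 to each dyadic range of lengths gives
$$\Lambda(M)^2\le16\,\omega_G\lceil\log_2M\rceil. \tag{6}$$

**Lemma 4.** *Under (H), we have $\Lambda(M)\le Cb\,(\log\log M)(\log M)^{Ca}$ for $M\ge16$.*

*Proof.* Write $\Lambda_s=\Lambda(2^{8s})$. Fix an integer $s\ge10$, and put $M=2^{8s}$ and $\eta=2^{-s}$. Apply Lemma 3 with $2\delta=\sqrt M\,t$.

Consider an edge with $\sqrt Mt<|\nabla_ef|\le Mt$. Then $|\nabla_eg|\le2Mt$, and any term smaller than $\eta\sqrt Mt$ is at most $\eta|\nabla_ef|$. Hence
$$(1-\eta)|\nabla_ef|\le\big([g]_{\eta\sqrt Mt,\,2Mt}\big)_e+z_e .$$
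In the same way, an edge with $t\le|\nabla_ef|\le\sqrt Mt$ satisfies
$$(1-2\eta)|\nabla_ef|\le\big([r]_{\eta t,\,\sqrt Mt}\big)_e+\max_i\big([p_i]_{\eta t,\,14\sqrt Mt}\big)_e+z_e .$$
In each bracket, the ratio of the two endpoints is at most $2^{5s+4}\le2^{8\lfloor3s/4\rfloor}$.

The terms in $g$ and $r$ occur on disjoint sets of edges. Their combined norm is therefore at most $\Lambda_{\lfloor3s/4\rfloor}\sqrt{\mathcal E(g)+\mathcal E(r)}$. The bounds of Lemma 3 now give
$$(1-2^{1-s})\,\Lambda_s\le(1+3a)\,\Lambda_{\lfloor3s/4\rfloor}+4b .$$
For $s\le9$, (6) gives $\Lambda_s\le34b$. The recursion reaches this range after $j=O(\log s)$ steps, and $\prod_{s\ge10}(1-2^{1-s})^{-1}\le2$. Thus $\Lambda_s\le2(1+3a)^j(34+4j)\,b$. Since $\Lambda$ is nondecreasing, the lemma follows. ∎

**Lemma 5.** *We have $\rho_G\le\omega_G+128\,\Lambda(32\mu)^2$.*

*Proof.* We use the following observation twice. If $0\le\varphi_j'\le1$ and $\sum_j\varphi_j'\le D$ almost everywhere, then $\sum_j\mathcal E(\varphi_j\circ f)\le D\,\mathcal E(f)$.

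*Few negative edges.* Let $k=n_-\ge2$. The values of $f$ at the endpoints of negative edges cut the line into at most $k-1$ bounded gaps. For $j\in\mathbb Z$, let $\varphi_j'$ be the indicator of the gaps with length in $[k^{j-2},k^{j+1})$. Then $D=3$.

A negative edge with $k^j\le|\nabla_ef|<k^{j+1}$ spans a union of gaps. Those omitted by $\varphi_j$ have total length at most $k^{j-1}$. So under $\varphi_j\circ f$ the edge keeps at least half of its length, and its new length lies in $[k^j/2,k^{j+1}]$. Summing over $j$ gives
$$\mathcal N(f)\le12\,\Lambda(2n_-)^2\,\mathcal E(f).$$

*Large spectral gap.* Let $d_v^\pm$ be the positive and negative degrees. The pair $(\{v\},V\setminus\{v\})$ shows that $d_v^-\le\omega_Gd_v^+$. Shift $f$ so that $\sum_vd_v^+f_v=0$, which gives $\gamma\sum_vd_v^+f_v^2\le\mathcal E(f)$. Let $\eta=\min\{1,\sqrt\gamma\}$, and let $m_e$ be the larger value of $|f|$ at the endpoints of $e$.

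The edges with $|\nabla_ef|\le\eta m_e$ contribute at most $\gamma\sum_vd_v^-f_v^2\le\omega_G\mathcal E(f)$ to $\mathcal N(f)$. For the others, let $\varphi_j'(t)=\mathbf 1\{2^{j-1}\le|t|\le2^{j+1}\}$, so that $D=2$. If $2^j<m_e\le2^{j+1}$, then
$$|\nabla_e(\varphi_j\circ f)|\ge\min\{|\nabla_ef|,2^{j-1}\}\ge|\nabla_ef|/8 ,$$
and the new length lies in $[\eta2^{j-3},2^{j+2}]$. Hence
$$\mathcal N(f)\le\big(\omega_G+128\,\Lambda(32/\eta)^2\big)\mathcal E(f).$$

The lemma follows because $\min\{2n_-,32/\eta\}\le32\mu$. ∎

*Proof of Theorem 2.* Part (a) follows from Lemma 5 and (6). Part (b) follows from Lemmas 4 and 5 with $a=b=\sqrt\varepsilon$. ∎

*Proof of Theorem 1.* The inequality follows from (1) and Lemmas 4 and 5, with $a=0$ and $b=\sqrt{\kappa_G}$.

For the algorithm, compute a rational approximate generalized eigenvector $f$ with $\mathcal N(f)\ge\rho_G\mathcal E(f)/2$, and unroll the proof for this $f$. Lemma 5 needs at most $n^2$ of the functions $\varphi_j\circ f$. Since $h'=h$, we have $p_1=p_2=0$. So each of these functions starts a binary recursion of depth $O(\log\log\mu)$.

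Each step solves one convex quadratic program, and writes two points as convex combinations of vertices of explicit polytopes. Both tasks take polynomial time (Kozlov et al., 1980; Grötschel et al., 1988). The minimizer can be taken to be the harmonic extension of values $f_v\pm\delta$ from a subset of nodes, so bit lengths stay polynomial. Each use of Lemma 1 involves $O(n)$ distinct pairs of sets.

This produces a list of polynomially many pairs $(A,B)$, to which we add the pairs $(\{v\},V\setminus\{v\})$. The list does not depend on $b$, and the proof uses (H) only for pairs on the list. The bound on $\mathcal N(f)$ therefore holds with $b^2$ equal to the largest ratio $\mathcal N(h_{A,B})/\mathcal C(A,B)$ on the list. We output a pair attaining this ratio, and absorb the factor $2$ into $C_0$. ∎

## Appendix C. Proof of Theorem 3

Let $L^*$ be the Laplacian with the random signed weights $W_{ij}y_i^*y_j^*$. Its expectation is the Laplacian of $\bar G$. Lemma 3 of Ke and Honorio (2021), after conjugation by $\operatorname{diag}(y^*)$, states that $Y^*$ is the unique solution of (2) if $L^*$ is positive definite on $\mathbf 1^\perp$.

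Conversely, suppose that $h^\top L^*h<0$. The matrix $Y_{ij}=y_i^*y_j^*\cos(t(h_i-h_j))$ is feasible, and its value is $\langle W,Y^*\rangle-t^2h^\top L^*h+O(t^4)$. So $Y^*$ is not a solution.

*Proof of Theorem 3.* (a) Theorem 1 gives $\mathbb EL^*\succeq\Delta/2$. We work on $\mathbf 1^\perp$ and normalize by $\Delta$, as in Spielman and Srivastava (2011). For $e=\{i,j\}$, let $z_e=\Delta^{-1/2}(\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}})$, so that $\|z_e\|^2=R_e$. Then
$$X:=\Delta^{-1/2}(L^*-\mathbb EL^*)\Delta^{-1/2}=\sum_k\sum_{e\in\Omega^{(k)}}\xi_{k,e}\,z_ez_e^\top ,$$
where the $\xi_{k,e}$ are independent, centered and bounded by $2$.

Each summand has norm at most $2R$. The variance matrix is $\sum_e\operatorname{Var}(W_e)R_e\,z_ez_e^\top$. Its norm is the spectral load for the negative weights $\operatorname{Var}(W_e)R_e$, which is at most $\Gamma_n\nu$ by Theorem 1.

The matrix Bernstein inequality (Tropp, 2012) says that a sum of independent centered symmetric matrices of dimension at most $n$, with norms at most $D$ and variance norm at most $\sigma^2$, has an eigenvalue at most $-t$ with probability at most $n\exp(-t^2/(2\sigma^2+2Dt/3))$. Hence
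$$\mathbb P\{\lambda_{\min}(X)\le-1/2\}\le n\exp\Big(-\frac{1/8}{\Gamma_n\nu+R/3}\Big)\le\frac1n .$$
Outside this event, $L^*$ is positive definite on $\mathbf 1^\perp$.

(b) Choose a voltage $h$ with $\mathcal N(h)\ge2\mathcal E(h)$, so that $\mathbb E[h^\top L^*h]\le-\mathcal E(h)$. Since $|\nabla_eh|^2\le R_e\mathcal E(h)$,
$$\operatorname{Var}(h^\top L^*h)=\sum_e\operatorname{Var}(W_e)|\nabla_eh|^4\le\nu\,\mathcal E(h)^2 .$$
By Chebyshev's inequality, $h^\top L^*h<0$ with probability at least $1-\nu$. ∎

## Appendix D. Proof of Theorem 4

Both parts follow from one construction, which turns a triangular matrix into a signed graph. For a $d\times d$ matrix $T$, we write $T_{>m,\le m}$ for the block with rows $j>m$ and columns $i\le m$, and similarly for other blocks. Matrix norms are operator norms. The letters $a,b$ have a new meaning in this appendix.

**Lemma 6.** *Let $d$ be sufficiently large, let $1/d\le\beta\le4$, and let $b\ge d!$ be an even integer. Let $T\in[0,1]^{d\times d}$ be strictly lower triangular, with $bT$ integral, and with all rows and columns of Euclidean norm at most $\beta$. Suppose that for each $1\le m<d$ there is a matrix $P^m$ such that*
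$$\|P^m\|\le\beta,\qquad\|T_{>m,\le m}+T_{>m,>m}P^m\|\le\beta .$$
*Then there is a signed weighted graph on $b^{2d^2}$ nodes with*
$$\rho_G\ge\frac{\|T\mathbf 1\|^2}{2d},\qquad\varepsilon_G\le23\beta^2 .$$
*If every $P^m$ is zero, then also $\kappa_G\le17\beta^2$.*

*Proof.* **Step 1: the graph.** For $j\in[d]$, define the scales
$$\ell_j=b^{2(d+1-j)},\qquad s_j=\ell_j/b,$$
so that $\ell_{j+1}=s_j/b$. The positive part is the torus $V=(\mathbb Z/\ell_1\mathbb Z)^d$ with unit weights between neighbors. Write $\partial_ig(x)=g(x+e_i)-g(x)$, and let $|\nabla g(x)|$ be the Euclidean norm of $(\partial_ig(x))_i$. Norms of functions use counting measure, and $\|\cdot\|$ is the $\ell_2$ norm.

Define triangular waves and their slopes by
$$\sigma_i(x)=\operatorname{dist}(x_i,\ell_i\mathbb Z),\qquad\tau_i(x)=\partial_i\sigma_i(x)\in\{\pm1\}.$$
Let $X$ be the set of nodes with $\operatorname{dist}(x_i,\frac{\ell_i}2\mathbb Z)\ge s_i$ for every $i$. Then $|X|\ge(1-4d/b)|V|\ge|V|/2$.

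For $x\in X$ and $j\in[d]$, put $a_j(x)=(T_{ji}\tau_i(x))_{i\in[d]}$. Add a negative edge of weight $\ell_j^{-2}$ between $x$ and $x+\ell_ja_j(x)$, discarding loops and merging parallel edges. The displacements are multiples of $b$, so no pair receives both signs. With
$$D_jg(x):=\frac{g(x+\ell_ja_j(x))-g(x)}{\ell_j}\qquad(x\in X),$$
we have $\mathcal N(g)=\sum_j\|D_jg\|^2$.

The move from $x$ changes only coordinates $i<j$, each by at most $\ell_j<s_i$. So no slope $\tau_i$ changes along it. This has two consequences.

First, $D_j\sigma_i=T_{ji}$. The function $f=\sum_i\sigma_i$ thus has $\mathcal E(f)=d|V|$ and $\mathcal N(f)=|X|\,\|T\mathbf 1\|^2$. This proves the bound on $\rho_G$.

Second, make the move in unit steps, one coordinate after another. The position after a fixed number of steps determines the slopes, and hence determines $x$. Now $D_jg(x)$ is the sum over $i$ of $T_{ji}$ times the average of $\pm\partial_ig$ over the steps in direction $i$. By this injectivity,
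$$\|D_jg\|\le\sum_iT_{ji}\|\partial_ig\|\le\beta\sqrt{\mathcal E(g)},\qquad\|D_jg\|\le2\|g\|/\ell_j. \tag{7}$$

**Step 2: the scales of a voltage barely overlap.** Fix any voltage $h$, and let $E=\mathcal E(h)$. Call a function *negligible* if its norm is at most $C^d\sqrt E/b$, and a number negligible if its absolute value is at most $C^dE/b$. Since $b\ge d!$ and $\beta\ge1/d$, a sum of polynomially many (in $d$) negligible terms is $o(\beta\sqrt E)$ or $o(\beta^2E)$, respectively. These bounds are uniform in $h$.

Let $S_0=0$, $S_d=I$, and $S_m=e^{-s_m^2\Delta}$ for $1\le m<d$. Put $u_m=(S_m-S_{m-1})h$. The Fourier multipliers of the operators $S_m-S_{m-1}$ are nonnegative and sum to one. Hence $h=\sum_mu_m$ and $\sum_m\mathcal E(u_m)\le E$. The inequalities $1-e^{-t}\le\sqrt t$ and $te^{-2t}\le1$ give
$$\|u_m\|\le s_{m-1}\sqrt E\quad(m\ge2), \tag{8}$$
$$\sqrt{\mathcal E(\partial_kg)}\le\|\Delta g\|\le\sqrt E/s_m\quad\text{for }g\in\{u_m,S_mh\},\ 1\le m<d. \tag{9}$$

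In each coordinate, the kernel of $e^{-t\Delta}$ is the law of a difference of two independent Poisson variables of mean $t$, reduced modulo $\ell_1$. The Poisson law is unimodal with maximum at most $t^{-1/2}$. So $\partial_ke^{-t\Delta}$ has norm at most $2t^{-1/2}$ on both $\ell_1$ and $\ell_\infty$. We combine this with $\|h\|_\infty\le1$, with the identity $h-e^{-t\Delta}h=\int_0^te^{-t'\Delta}\Delta h\,dt'$, and with (3). The result is
$$\|\partial_ku_m\|_\infty\le4/s_m\quad(m<d),\qquad\|\partial_ku_m\|_1\le16s_{m-1}E\quad(m\ge2). \tag{10}$$
If $m'\ge m+2$, then $s_{m'-1}/s_m\le b^{-2}$, so $\sum_x|\nabla u_m(x)||\nabla u_{m'}(x)|$ is negligible. The terms with $|m-m'|\le1$ add up to at most $3E$. Therefore
$$\Big\|\sum_m|\nabla u_m|\Big\|^2\le4E. \tag{11}$$

**Step 3: a small correction.** Let $\tilde\tau_k=\tau_k\min\{1,\operatorname{dist}(x_k,\frac{\ell_k}2\mathbb Z)/s_k\}$. This function is $1/s_k$-Lipschitz and equals $\tau_k$ on $X$. For $m<d$, define
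$$v^m=(\tilde\tau_k\,\partial_ku_m)_{k\le m},\qquad(c^m_i)_{i>m}=P^mv^m,\qquad\zeta=\sum_{m<d}\sum_{i>m}c_i^m\sigma_i .$$
By (9) and (10), $\sqrt{\mathcal E(c_i^m)}\le8d\sqrt E/s_m$ and $\|c_i^m\|_\infty\le16d/s_m$. Also $|\sigma_i|\le s_m/b$ for $i>m$. In particular, $\|\zeta\|_\infty\le16d^3/b$.

Apply the product rule to $\partial_k(c_i^m\sigma_i)$ and to $D_j(c_i^m\sigma_i)$. The terms in which the difference falls on $c_i^m$ are negligible, by the bounds just stated and (7). Writing $\approx$ for equality up to a negligible function, we obtain
$$\partial_k\zeta\approx\tau_k\sum_{m<k}c_k^m,\qquad D_j\zeta\approx\sum_{m<j}\big(T_{>m,>m}P^mv^m\big)_j. \tag{12}$$
Pointwise, $|c^m|\le\beta|\nabla u_m|$. So (11) and (12) give $\mathcal E(\zeta)\le5\beta^2E$.

**Step 4: the negative energy.** For $m>j$, the function $D_ju_m$ is negligible by (7) and (8). For $m<j$, we claim that
$$D_ju_m\approx\sum_kT_{jk}\tau_k\,\partial_ku_m. \tag{13}$$
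For a fixed integer vector $z$ and a frequency $\xi\in[-\pi,\pi]^d$,
$$\Big|e^{\mathrm i\langle z,\xi\rangle}-1-\sum_kz_k(e^{\mathrm i\xi_k}-1)\Big|\le|z|^2|\xi|^2 ,$$
while the multiplier of $\Delta$ is at least $4|\xi|^2/\pi^2$. The vector $\ell_ja_j(x)$ takes at most $2^d$ values, each of norm at most $4\ell_j$. Summing over these values, Parseval's identity bounds the error in (13) by $C^d\ell_j\|\Delta u_m\|$. This is negligible by (9), since $\ell_j\le s_m/b$.

Split the sum in (13) into $k\le m$ and $k>m$, and add (12). With $y_k:=\tau_k\,\partial_kS_{k-1}h$, we obtain on $X$
$$D_j(h+\zeta)\approx D_ju_j+\sum_{m<j}\big((T_{>m,\le m}+T_{>m,>m}P^m)v^m\big)_j+\sum_kT_{jk}y_k .$$
We bound the three terms in the $\ell_2$ norm over $j$ and $x$.

- By (7), the first has norm at most $\beta\big(\sum_j\mathcal E(u_j)\big)^{1/2}\le\beta\sqrt E$.
- At each $x$, the second has norm over $j$ at most $\beta\sum_m|\nabla u_m(x)|$. By (11), its full norm is at most $2\beta\sqrt E$.
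- For the third, extend the sum from $X$ to $V$. Let $k'<k$. Translation by $(\ell_k/2)e_k$ reverses $\tau_k$ and preserves $\tau_{k'}$. By (9), it changes each of $\partial_kS_{k-1}h$ and $\partial_{k'}S_{k'-1}h$ by at most $\sqrt E/b$ in norm. Hence $\langle y_k,y_{k'}\rangle$ is negligible. Since $\|y_k\|\le\|\partial_kh\|$ and the columns of $T$ have norm at most $\beta$, this term has norm at most $(1+o(1))\beta\sqrt E$.

Altogether, $\mathcal N(h+\zeta)\le17\beta^2E$. If every $P^m$ is zero, then $\zeta=0$, and this proves $\kappa_G\le17\beta^2$.

**Step 5: conductances.** Let $h=h_{A,B}$ and $\eta=\|\zeta\|_\infty=o(\beta^2)$. By (3),
$$\mathcal E(h+\zeta)=E+2\langle\Delta h,\zeta\rangle+\mathcal E(\zeta)\le(1+4\eta+5\beta^2)E .$$
Clip the function $(h+\zeta-\eta)/(1-2\eta)$ to $[0,1]$. The result equals $1$ on $A$ and $0$ on $B$, and clipping increases neither $\mathcal E$ nor $\mathcal N$. Therefore
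$$\mathcal C_{|G|}(A,B)\le\frac{1+4\eta+22\beta^2}{(1-2\eta)^2}\,E\le(1+23\beta^2)\,\mathcal C(A,B). \qquad ∎$$

*Proof of Theorem 4.* Let $d=\lfloor(\log n)^{1/4}\rfloor$. We will take $b\le d^{2d}$, so the number of nodes is at most $\exp(4d^3\log d)\le n$.

(a) Let $T_{ji}=1/(j-i)$ for $i<j$, and take $b=d!$, $P^m=0$ and $\beta=\pi$. The rows and columns have norm at most $\pi/\sqrt6$. The block $T_{>m,\le m}$ has entries $1/(p+q)$ with $p\ge0$ and $q\ge1$, so its norm is at most $\pi$ by Hilbert's inequality. The $j$-th row sum of $T$ is at least $\log j$. Lemma 6 gives
$$\kappa_G\le17\pi^2,\qquad\rho_G\ge\tfrac14\log^2(d/2).$$
Dividing the negative weights by $17\pi^2$ proves (a).

(b) Let $Q=\lceil100/\sqrt\varepsilon\rceil$. If $Q>d$, then $(\log n)^{\sqrt\varepsilon}\le2$ for large $n$. In this case we multiply the negative weights in (a) by $\varepsilon$ and use (1).

Otherwise, put $\alpha=1/Q$ and $b=d!\,Q^d$. Define coefficients by $(1-z)^{-\alpha}=\sum_tu_tz^t$ and $(1-z)^{\alpha}=\sum_tv_tz^t$. The binomial formula gives, for $q\ge1$ and $p\ge0$,
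$$qu_q=\alpha\prod_{t=1}^{q-1}\Big(1+\frac\alpha t\Big)\le2\alpha q^\alpha,\qquad V_p:=\sum_{t=0}^pv_t=\prod_{t=1}^p\Big(1-\frac\alpha t\Big)\le(p+1)^{-\alpha}.$$
Let $U_{ji}=u_{j-i}$ for $i\le j$, with zeros above the diagonal, and let $T=U-I$. Then $T$ has entries in $[0,1]$, the matrix $bT$ is integral, and the rows and columns of $T$ have norm at most $4\alpha$. Choose
$$P^m=-(U_{>m,>m})^{-1}U_{>m,\le m},\qquad\text{so that}\qquad T_{>m,\le m}+T_{>m,>m}P^m=-P^m .$$
The entry of $-P^m$ in row $m+1+p$ and column $m+1-q$ is
$$\sum_{t=0}^pv_t\,u_{p+q-t}=\frac{q\,u_q\,V_p}{p+q}.$$
This identity follows by induction on $p$ with $p+q$ fixed, using $qu_q=(q-1+\alpha)u_{q-1}$ and $v_{p+1}=-\alpha V_p/(p+1)$.

With $p'=p+1$, the entry is nonnegative and at most $4\alpha(q/p')^\alpha/(p'+q)$. We apply the Schur test with weights $t^{-1/2}$, and use $\int_0^\infty x^{\pm\alpha-1/2}(1+x)^{-1}dx=\pi/\cos(\pi\alpha)$. This gives
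$$\|P^m\|\le\frac{4\pi\alpha}{\cos(\pi\alpha)}\le18\alpha .$$
So Lemma 6 applies with $\beta=18\alpha$, and $\varepsilon_G\le23\cdot18^2\alpha^2\le\varepsilon$.

Finally, the $j$-th row sum of $T$ is $\prod_{t=1}^{j-1}(1+\alpha/t)-1\ge j^\alpha-1$. Since $e^x-1\ge xe^{x/2}$ for $x\ge0$,
$$\rho_G\ge\tfrac14\big((d/2)^\alpha-1\big)^2\ge\tfrac14\,\alpha^2\log^2(d/2)\,(d/2)^\alpha .$$
We have $\alpha\ge\sqrt\varepsilon/200$, and $d/2\ge(\log n)^{1/5}$ for large $n$. This proves (b). ∎
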